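# The Branching Dimension of a Nonconvex Program: Fractal Reduced Spaces and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced space methods divide a nonconvex program into convex subproblems by branching on a few variables. This paper studies how far the reduction can go when the subproblems may be chosen freely, but independently of the objective. A system of constraints has branching dimension $b$ if about $\epsilon^{-b/2}$ convex sets are needed to relax it to tolerance $\epsilon$. For $C^2$ inequalities with variable right hand sides, after a generic quadratic shift, $b$ is shown to equal a Hausdorff codimension determined by the Hessians. Partitions into convex cells attain only the corresponding codimension of a linear subspace. For every $n\ge3$ there are quadratic systems in $n$ variables whose smallest reduced space has dimension $n-1$, while $b$ is arbitrarily close to $1$. Finally, a reduction from Yashfe's theorem on entropy functions shows that comparing $b$ with a rational number is undecidable for constraints of degree four, even when they satisfy a linear error bound.

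**Key words:** Global optimization, reduced space, piecewise convex relaxation, Hausdorff dimension, undecidability

## 1. Introduction

Deterministic global optimization rests on dividing a nonconvex program into pieces that are nearly convex. The number of pieces grows like a power of the reciprocal tolerance, and the exponent depends on the dimension of the space being divided. Epperly and Pistikopoulos [9] lowered this dimension by branching only on variables that must be fixed to make the program convex. They also proposed a procedure for finding a minimal set of such variables. Behind that procedure lies a more basic question: what is the least dimension that any method of division can achieve, and can it be computed?

Earlier work looks for the answer among subsets of variables and linear subspaces. Hansen and Jaumard [11] and Berthold and Gleixner [4] select variables by solving covering problems on graphs. Vavasis [17] divides the negative eigenspace of a quadratic objective, and Pirani [16] bounds the number of cutting planes for a d.c. decomposition by a similar dimension. Kannan and Barton [12] analyze the convergence order of reduced space relaxations. Discretization methods, such as those of Bienstock and Muñoz [5] and Beach, Hildebrand and Huchette [3], encode a grid with logarithmically many binary variables. All of these methods divide the domain into convex cells.

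However, only the relaxation over a piece has to be convex. The piece itself can be any set. The branching dimension $b$ defined below allows this freedom, and three results are proved about it.

1. For $C^2$ inequalities with variable right hand sides, $b$ is given by a formula in terms of Hausdorff dimension. The same formula with linear subspaces gives the optimal exponent for convex cells. Both hold after adding $\tau|x|^2$ to the constraints, for all but countably many $\tau$ (Theorem 1).
2. The two exponents can be very far apart. For every $n\ge3$ and $\eta>0$, there is an open set of quadratic systems in $n$ variables that need on the order of $\epsilon^{-(n-1)/2}$ convex cells, and $n-1$ branching variables in every semialgebraic reformulation. For these systems $\epsilon^{-(1+\eta)/2-o(1)}$ convex subproblems suffice (Theorem 2).
3. No algorithm decides whether $b$ is at most a given rational number, even for constraints of degree four with a linear error bound (Theorem 4). This follows from an exact evaluation of $b$ for a family of programs (Theorem 3) and a theorem of Yashfe [19].

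These statements concern the number of convex subproblems for a fixed system as $\epsilon\to0$, before any pruning by an objective. This number also determines how many binary variables a mixed-integer convex relaxation needs. No claim is made about running time.

Several ideas are borrowed. Testing pairs of points to bound covers by convex sets is standard [14, 15]. The codes of Section 5 come from index coding [1, 2], where nonlinear codes are known to outperform linear ones [13]. Digit patterns and self-similar signals play a related role in interference alignment [6, 18]. The counting of independent tuples in Lemma 5 follows Zyablov and Pinsker [21], and the appendix is in the spirit of Chan and Grant [7].

Section 2 gives the definitions, and Section 3 proves the dimension formula. The separation is proved in Section 4 and undecidability in Section 5. Section 6 contains explicit examples, and Section 7 concludes. The appendix relates codes to entropy functions.

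## 2. Problem Definition

The programs considered have the following form.

**Problem (P1)**

$$\min_{\xi}\ f(\xi)\quad\text{s.t.}\quad h_j(\xi)\le0\ \ (j=1,\dots,m),\qquad \xi\in G.$$

Here $G$ is compact and convex, $f$ is convex, and the $h_j$ are continuous. A nonconvex objective can be moved into the constraints. Let

$$D_\epsilon:=\{\xi\in G: h_j(\xi)\le\epsilon\text{ for all }j\},\qquad D:=D_0 .$$

DEFINITION 1. $N(\epsilon)$ is the least number of convex sets $C_i$ with $D\subseteq\bigcup_iC_i\subseteq D_\epsilon$. The *branching dimension* is

$$b:=\limsup_{\epsilon\to0}\frac{2\log N(\epsilon)}{\log(1/\epsilon)}. \tag{1}$$

The sets $C_i$ may be taken closed. Minimizing $f$ over each of them gives a lower bound for P1 together with an $\epsilon$-feasible point attaining it.

The least number of binary variables in a mixed-binary convex relaxation between $D$ and $D_\epsilon$ is $\lceil\log_2N(\epsilon)\rceil$. Indeed, each binary vector selects one convex set. Conversely, one may attach distinct binary vectors to the $C_i$ and take the convex hull.

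The main special case has variable right hand sides, as when the nonconvex terms of a model are replaced by new variables.

**Problem (P2)**

$$\min_{x,z}\ f(x,z)\quad\text{s.t.}\quad h_j(x)-z_j\le0\ \ (j=1,\dots,m),\qquad (x,z)\in X\times Z.$$

Here $X\subset R^n$ is a compact box with nonempty interior, and $Z$ is a compact box containing $h(X)$. Throughout, $\mathbb E$ denotes expectation for a random point taking finitely many values, and $|\cdot|$ is the Euclidean norm.

DEFINITION 2. The *gap* of $S\subseteq X$ is the supremum of $h_j(\mathbb Ex)-\mathbb Eh_j(x)$ over all $j$ and all random points $x$ of $S$. The least number of convex sets of gap at most $\epsilon$ that cover $X$ is $N^c(\epsilon)$. The number $b^c$ is defined from $N^c$ as in (1).

For a convex cell, the gap is the largest distance between a constraint function and its convex envelope. Thus $b^c$ describes the best partition into convex cells of arbitrary shape.

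DEFINITION 3. Let $A=(q_1,\dots,q_m)$ be a family of quadratic forms $q_j(x)=x^{\mathrm T}A_jx$. A set $S\subseteq R^n$ is *admissible* if

$$q_j(\Delta)\ge0\quad\text{for all }j\text{ and all }\Delta\in S-S .$$

It is *strictly admissible* if there is $c>0$ with $q_j(\Delta)\ge c|A_j\Delta|^2$ for all such $j$ and $\Delta$. The largest dimension of an admissible linear subspace is $\ell(A)$. The supremum of the Hausdorff dimensions of admissible compact sets is $d(A)$. The family of forms $q_j+\sigma|x|^2$ is written $A+\sigma$.

A subspace is admissible when all the forms are convex along it. So $n-\ell(A)$ is the dimension of the smallest reduced space after a linear change of variables.

## 3. Convex Relaxations on Arbitrary Pieces

LEMMA 1. *For P2, $N(\epsilon)$ is the least number of compact sets of gap at most $\epsilon$ that cover $X$. If the $h_j$ are quadratic forms $q_j$, and $\mu$ is the supremum of $-q_j(\Delta)$ over all $j$ and $\Delta\in S-S$, then the gap of $S$ lies between $\mu/4$ and $\mu/2$.*

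*Proof.* Given closed convex sets $C_i$ as in Definition 1, the sets $S_i=\{x:(x,h(x))\in C_i\}$ cover $X$ and have gap at most $\epsilon$. Given such sets $S_i$, take $C_i$ to be the convex hull of $\{(x,z)\in D:x\in S_i\}$.

For a quadratic form, $q(\mathbb Ex)-\mathbb Eq(x)=-\frac12\mathbb Eq(x-x')$, where $x'$ is an independent copy of $x$. This gives the upper bound. Midpoints give the lower bound. □

Two standard facts about Hausdorff dimension are needed [10, Chapters 3 and 9]. First, the closed $\delta$-neighborhood $S_\delta$ of a nonempty compact set has volume at least $\delta^{\,n-\dim S+o(1)}$. Second, for a finite set $T$ and $0<r<1$, let

$$S(T,r):=\Big\{\sum_{i\ge0}r^it_i:\ t_i\in T\Big\}.$$

Each nonzero difference of two points of this set has the form

$$r^i(t-t'+e),\qquad t\ne t'\in T,\qquad \|e\|\le\frac{r}{1-r}\operatorname{diam}T, \tag{2}$$

in any chosen norm. If this bound on $e$ is smaller than every distance between distinct points of $T$, then

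$$\dim S(T,r)=\frac{\log|T|}{\log(1/r)}. \tag{3}$$

LEMMA 2. *For a nonempty compact set $S$, the box $X$ can be covered by at most $\delta^{-(n-\dim S)-o(1)}$ translates of $S_\delta$.*

*Proof.* Choose translations independently and uniformly from a fixed box containing $X-S_1$. Each point of $X$ lies in a given translate of $S_{\delta/2}$ with probability proportional to $\operatorname{vol}S_{\delta/2}$. A $\delta/2$-net of $X$ has $O(\delta^{-n})$ points. Hence $O(\log(1/\delta)/\operatorname{vol}S_{\delta/2})$ translates cover the net with positive probability. The corresponding translates of $S_\delta$ cover $X$. □

LEMMA 3. *Let the functions in P2 be a family $A$ of quadratic forms.*

1. *If a compact set $S$ is strictly admissible, then $b\le n-\dim S$. If a subspace $V$ is strictly admissible, then $b^c\le n-\dim V$.*
2. *There is $c>0$ such that $N^c(\epsilon)\ge c\,\epsilon^{-(n-\ell(A))/2}$ for small $\epsilon$.*
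3. *For each $\sigma>0$ there is $c>0$ such that $N(\epsilon)\ge c\,\epsilon^{-(n-d(A+\sigma))/2}$ for small $\epsilon$.*

*Proof.* If $\Delta$ is a difference of points of a strictly admissible set, then

$$q_j(\Delta+e)\ge c|A_j\Delta|^2-2|e||A_j\Delta|-\|A_j\||e|^2\ge-(c^{-1}+\|A_j\|)|e|^2 .$$

By Lemma 1, any subset of a translate of its $\delta$-neighborhood has gap $O(\delta^2)$. Lemma 2 now gives the first claim of part 1. For the second, divide $V^\perp$ into cubes of side $\delta$.

For part 2, suppose $\ell=\ell(A)<n$. By compactness of the set of subspaces, there is $c_0>0$ such that every subspace of dimension $\ell+1$ contains a unit vector $u$ with $\min_jq_j(u)\le-c_0$.

Consider a convex cell with nonempty interior and gap at most $\epsilon$. Let $a_1\ge\dots\ge a_n$ be the semiaxes of its largest inscribed ellipsoid. The cell contains a segment of length $2a_{\ell+1}$ parallel to such a vector $u$, so $c_0a_{\ell+1}^2\le\epsilon$. By John's theorem the cell has volume $O(a_1\cdots a_n)=O(\epsilon^{(n-\ell)/2})$. This proves part 2.

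For part 3, let $S$ have gap at most $\epsilon$. Put $\delta=\sqrt{8\epsilon/\sigma}$, and let $T$ be a maximal $\delta$-separated subset of $S$. Every nonzero $\Delta\in T-T$ satisfies

$$q_j(\Delta)\ge-4\epsilon\ge-\tfrac{\sigma}{2}|\Delta|^2 .$$

Take $r=c_1\delta$. The error in (2) is then $O(c_1)|\Delta|$. If $c_1$ is small enough, depending only on $A$, $\sigma$ and $X$, then (3) applies and $S(T,r)$ is admissible for $A+\sigma$. Therefore $|T|\le r^{-d(A+\sigma)}$, and

$$\operatorname{vol}S=O(|T|\delta^n)=O(\delta^{\,n-d(A+\sigma)}).\qquad\square$$

Now let the $h_j$ be twice continuously differentiable near $X$. Let $A(x)$ be the family of forms with matrices $\frac12\nabla^2h_j(x)$, and define

$$\varphi(\tau):=\sup_{x\in X}\big(n-d(A(x)+\tau)\big),\qquad \kappa(\tau):=\max_{x\in X}\big(n-\ell(A(x)+\tau)\big).$$

Both functions are nonincreasing. Thus $\varphi$ has at most countably many discontinuities, and $\kappa$ has at most $n$.

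THEOREM 1. *Consider P2 with the functions $h_j^\tau(x)=h_j(x)+\tau|x|^2$.*

1. *If $\varphi$ is continuous at $\tau$, then $b=\varphi(\tau)$.*
2. *If $\kappa$ is continuous at $\tau$, then $b^c=\kappa(\tau)$.*

*In each case the upper limit in the definition is a limit.*

*Proof.* Fix $\sigma>0$. Each $x_0\in X$ has a box neighborhood $U$, relative to $X$, on which every $\frac12\nabla^2h_j$ stays within $\sigma$ of its value at $x_0$. Adding a convex function cannot increase a gap. Hence the gap of a subset of $U$ for $h^\tau$ lies between its gaps for $A(x_0)+\tau+\sigma$ and for $A(x_0)+\tau-\sigma$.

Apply part 3 of Lemma 3 on $U$, and take the supremum over $x_0$. The lower limit of the ratio in (1) is then at least $\varphi(\tau+2\sigma)$.

A set admissible for $A(x_0)+\tau-2\sigma$ is strictly admissible for $A(x_0)+\tau-\sigma$. Finitely many boxes $U$ cover $X$, so part 1 of Lemma 3 gives $b\le\varphi(\tau-2\sigma)$.

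Letting $\sigma\to0$ proves the first statement. The same argument with subspaces, using parts 1 and 2 of Lemma 3, proves the second. □

For quadratic forms, added variables and polynomial substitutions cannot produce a smaller reduced space than linear changes do.

LEMMA 4. *Let the functions in P2 be a family $A$ of quadratic forms. Suppose $D$ is the projection of a semialgebraic set in variables $(x,z,w,y)$, with $y\in R^M$, whose section at every fixed $y$ is convex. Then $M\ge n-\ell(A)$.*

*Proof.* Let $S_y$ be the set of $x\in X$ for which $(x,h(x))$ lies in the projection of the section at $y$. It has gap zero, so it is admissible. The $S_y$ form a semialgebraic family covering $X$, so one of them has dimension at least $n-M$. That set contains a $C^1$ manifold of its own dimension. Tangent vectors are limits of scaled differences, so each tangent space is admissible. □

## 4. A Fractal Reduced Space

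THEOREM 2. *For every $n\ge3$ and $\eta>0$ there is a finite family $A$ of forms*

$$q_j(x)=|x|^2-(a_j^{\mathrm T}x)^2,\qquad a_j\in\mathbb Q^n,$$

*for which P2 satisfies*

$$b^c=n-\ell(A)=n-1,\qquad 1\le b\le1+\eta. \tag{4}$$

*Relations (4) persist under all sufficiently small perturbations of the matrices.*

Neither end of this separation can be improved. If some form is nonconvex, restriction to a line on which it is strictly concave gives $b\ge1$. If $n-\ell(A)=n$, every piece has diameter $O(\sqrt\epsilon)$, and $b=n$.

The proof needs a large set of integer points whose differences miss a direction in every plane. Here planes and lines pass through the origin.

LEMMA 5. *For every $n\ge3$ and $\eta>0$ there are arbitrarily large $R$ and sets $T\subseteq\{0,\dots,R-1\}^n$ with $|T|\ge R^{n-1-\eta}$ and the following property. Every two-dimensional plane contains a line at distance at least $1$ from all nonzero points of $T-T$.*

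*Proof.* Put $k=2ng$ and $L=g^2$, with the integer $g$ so large that $k<\eta L$ and $n(k+2)<L$. Note that $k(k-1)>2nL$. Let $p$ be a large prime and $R=(2p)^L$. Constants below depend only on $n$ and $g$.

Let $P$ consist of the points $\sum_{i<L}(2p)^ia_i$ with $a_i\in\{0,\dots,p-1\}^n$. Each point of $P-P$ has a unique expansion of this kind with digits between $-(p-1)$ and $p-1$. Reducing the digits modulo $p$ defines a map

$$\pi:P-P\to\mathbb F_p^{nL}.$$

It is bijective on $P$, is at most $2^{nL}$-to-one, and vanishes only at $0$. It satisfies $\pi(x-x')=\pi(x)-\pi(x')$ for $x,x'\in P$.

Let $H$ be a uniformly random $(L+k)\times nL$ matrix over $\mathbb F_p$. Define

$$T:=\{x\in P:H\pi(x)=0\},\qquad \Lambda:=\{\Delta\in P-P:\Delta\ne0,\ H\pi(\Delta)=0\}.$$

Then $\Lambda$ contains all nonzero points of $T-T$. Also $|T|\ge p^{(n-1)L-k}\ge R^{n-1-\eta}$ for large $p$.

The expected number of points of $\Lambda$ of norm at most $p^{k+2}$ is $O(p^{n(k+2)-L-k})$. So with probability tending to $1$ there are none.

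Next fix a collection of $O(R^{2n})$ planes, obtained by rounding orthonormal bases, with the following property. For every plane $V$ there is a plane $V'$ in the collection such that each point of norm at most $\sqrt nR$ within distance $1$ of $V$ is within distance $2$ of $V'$.

Take such a $V'$ and a power of two $\rho\in[p^{k+2},2\sqrt nR]$. Let $Y$ be the set of points of $P-P$ of norm at most $\rho$ within distance $2$ of $V'$. Then $|Y|=O(\rho^2)$.

Suppose $|Y\cap\Lambda|\ge\rho/p$. Then $\pi(Y)\cap\ker H$ has at least $W=2^{-nL}\rho/p$ elements, and $W\ge2p^k$ for large $p$. Choosing each vector outside the span of the previous ones gives at least $(W/2)^k$ linearly independent $k$-tuples in this set. A fixed independent tuple lies in $\ker H$ with probability $p^{-(L+k)k}$. By Markov's inequality and $\rho=O(p^L)$,

$$\Pr\big(|Y\cap\Lambda|\ge\rho/p\big)\le\Big(\frac{2|Y|p^{-L-k}}{W}\Big)^k=O\big(p^{-k(k-1)}\big).$$

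There are $O(p^{2nL}\log p)$ pairs $(V',\rho)$. For large $p$ one can therefore fix $H$ so that $|Y\cap\Lambda|<\rho/p$ for all pairs, and all points of $\Lambda$ have norm greater than $p^{k+2}$.

Now take any plane $V$. The lines of $V$ passing within distance $1$ of a point $\Delta\in\Lambda$ fill an angle $O(1/|\Delta|)$. There are no such lines unless $\Delta$ is within distance $1$ of $V$. Group the points according to $\rho/2<|\Delta|\le\rho$. The total excluded angle is at most

$$\sum_\rho\frac{\rho}{p}\,O(1/\rho)=O\Big(\frac{\log p}{p}\Big).$$

For large $p$ some line remains. □

*Proof of Theorem 2.* Apply Lemma 5 with $\eta/2$, assuming $\eta<1$. Let $S=S(T,1/(4nR))$. The error in (2) has norm at most $1/2$, so (3) gives $\dim S\ge n-1-\eta$ for large $R$.

Let $u$ be a unit vector on a line supplied by Lemma 5. Each vector $t-t'+e$ in (2) has distance at least $1/2$ from that line and norm at most $nR$. With $\theta=1/(2nR)$, this gives $(u^{\mathrm T}\Delta)^2\le(1-\theta^2)|\Delta|^2$ for all $\Delta\in S-S$. The form

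$$q_u(x):=|x|^2-(1+\theta^2)(u^{\mathrm T}x)^2$$

therefore satisfies $q_u(u)<0$ and $q_u(\Delta)\ge\theta^4|\Delta|^2$ on $S-S$.

The planes on which a given form takes a negative value make up an open set. By compactness, finitely many of the forms $q_u$ serve all planes. Let $A$ consist of these forms, so that $\ell(A)\le1$.

Both $S$ and the line spanned by any nonzero point of $S-S$ are strictly admissible. Lemma 3 gives $b\le1+\eta$ and $b^c=n-\ell(A)=n-1$. The bound $b\ge1$ was noted above.

The positivity on $S-S$ is uniform, and by compactness so is the negativity on planes. Both survive small perturbations. In particular the vectors $a_j$ may be taken rational. □

## 5. Undecidability Proof

DEFINITION 4. A *rule* is a pair $(B,j)$ with $B\subseteq\{1,\dots,n\}$ and $1\le j\le n$. Given a finite list of rules, a *code* is a set $T\subseteq\{0,\dots,p-1\}^n$ in which, for every rule, any two words that agree on $B$ also agree at $j$. The *capacity* $\gamma$ of the list is the supremum of $\log_p|T|$ over all integers $p\ge2$ and all codes.

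Write $\Delta_B$ for the restriction of a vector $\Delta$ to $B$.

LEMMA 6. *Fix a list of rules with capacity $\gamma$.*

1. *Let $S\subseteq[0,1]^n$ be compact. Suppose that for every rule and every $\Delta\in S-S$, $\Delta_B=0$ implies $|\Delta_j|\le\delta$. Then $\operatorname{vol}S=O(\delta^{n-\gamma})$.*
2. *For each $\eta>0$ there are an integer $p$ and a compact set $S$ with $\dim S\ge\gamma-\eta$, such that $|\Delta_j|\le2p|\Delta_B|$ for every rule and every $\Delta\in S-S$.*

*Proof.* For part 1, assume $\delta<1/2$ and let $p$ be the largest integer below $1/\delta$. For each $o\in[0,1/p)^n$, the words $a\in\{0,\dots,p-1\}^n$ with $o+a/p\in S$ form a code. Integration over $o$ gives $\operatorname{vol}S\le p^{\gamma-n}$.

For part 2, note that products of codes are codes over the product alphabet. So $\gamma$ is approached with arbitrarily large $p$, and some code satisfies $\log|T|/\log(3p)\ge\gamma-\eta$. Take $S=S(T,r)$ with $r=1/(3p)$. Formula (3) applies in the maximum norm.

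For two points of $S$, let $i$ be the first position at which their digits differ on $B$. Their $j$th digits agree before position $i$. Hence $|\Delta_B|\ge\frac23r^i$ and $|\Delta_j|\le pr^i$. If there is no such position, then $\Delta_j=0$. □

A list of $m$ rules is now converted into a system of the form P1. The shared variables are $x,z\in R^n$, subject to the convex constraints

$$0\le x_i\le1,\qquad x_i^2\le z_i\le1 .$$

Each rule has its own variables $y\in[0,1]^4$ and $w\in[-2,4]$. These conditions define $G$. Use the abbreviations

$$v_i:=z_i-x_i^2,\qquad v_B:=\sum_{i\in B}v_i,\qquad Q(y):=y_1^2+y_2^2-y_3^2-y_4^2,\qquad u:=w-Q(y).$$

Each rule $(B,j)$ contributes two constraints of degree four:

$$v_j^2-v_B-u\le0,\qquad u-2v_j^2\le0. \tag{5}$$

On $G$, the value $w=Q(y)+2v_j^2$ lies in $[-2,4]$ and satisfies (5). Any point of $D_\epsilon$ can therefore be made feasible by moving each $w$ by at most $\epsilon$. This gives the linear error bound

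$$\operatorname{dist}(\xi,D)\le\sqrt m\,\epsilon\qquad(\xi\in D_\epsilon). \tag{6}$$

Since the constraints are Lipschitz on $G$, the value of $b$ is unchanged if $D_\epsilon$ is replaced by the $\epsilon$-neighborhood of $D$. For these systems, $b$ is a property of the feasible set itself.

THEOREM 3. *For the system (5), the upper limit in (1) is a limit, and*

$$b=4m+\frac{n-\gamma}{2}.$$

*Proof.* *Lower bound.* The points with all $v_i=0$ and all $u=0$ are feasible. They are parametrized by $x$ and the vectors $y$, which range over $[0,1]^{n+4m}$. Let $S$ be the set of parameters whose points lie in a given closed convex subset of $D_\epsilon$.

Combine two such points with weights $\theta$ and $1-\theta$, and put $s=\theta(1-\theta)$. At the combined point, $v_i=s(\Delta x_i)^2$ and $u=sQ(\Delta y)$. If $\Delta x_B=0$, the first constraint with $s=1/4$ and the second with $s=1/16$ give

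$$\tfrac14(\Delta x_j)^4-4\epsilon\le Q(\Delta y)\le\tfrac18(\Delta x_j)^4+16\epsilon .$$

Thus $(\Delta x_j)^4\le160\epsilon$. By Lemma 6, the projection of $S$ onto the $x$ space has volume $O(\epsilon^{(n-\gamma)/4})$.

Now fix $x$, and let $Y\subset R^4$ be the set of values taken by one of the vectors $y$ on that section of $S$. Taking $s=1/4$ gives $|Q|\le4\epsilon$ on $Y-Y$. Translate $Y$ so that it contains $0$. By polarization, the bilinear form of $Q$ is $O(\epsilon)$ on $Y\times Y$.

Since $Q$ is nonsingular, taking Gram determinants shows that any four vectors of $Y$ have determinant $O(\epsilon^2)$. Choose four with the largest absolute determinant. If it is zero, $Y$ has volume zero. Otherwise, by Cramer's rule, all points of $Y$ have coordinates in $[-1,1]$ in this basis. Hence $\operatorname{vol}Y=O(\epsilon^2)$.

By Fubini's theorem, $\operatorname{vol}S=O(\epsilon^{2m+(n-\gamma)/4})$. This proves the lower bound.

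*Upper bound.* Fix $\eta>0$. Constants may depend on $\eta$ and on the rules. Take $p$ and $S$ from part 2 of Lemma 6, and put $\delta=\epsilon^{1/4}$ and $K=6p$. By Lemma 2, $[0,1]^n$ can be divided into $\delta^{-(n-\gamma+\eta)-o(1)}$ classes in which all differences satisfy

$$|\Delta_j|\le K(|\Delta_B|+\delta) \tag{7}$$

for every rule. At the cost of a constant factor, each class may be given diameter at most $1/(2K)$. Treating the cases $|\Delta_B|\ge\delta$ and $|\Delta_B|<\delta$ separately then gives

$$\Delta_j^4\le|\Delta_B|^2+16K^4\epsilon. \tag{8}$$

Label each point of $D$ by the class of $x$ and, for each rule, by the output of the following procedure. Write $y^+=(y_1,y_2)$ and $y^-=(y_3,y_4)$.

ALGORITHM 1. Label of a feasible point for the rule $(B,j)$

*Step 1.* Record the least $\lambda\in\{1,2,4,\dots\}$ with $v_j\le\rho:=\lambda\sqrt\epsilon$. Record $\lfloor v_j/\sqrt\epsilon\rfloor$.

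*Step 2.* Record whether $u\ge\frac32v_j^2$. If so, record the grid square of side $\sqrt\epsilon$ containing $y^+$ and the grid square of side $\rho/2$ containing $y^-$. If not, exchange the roles of $y^+$ and $y^-$.

*Step 3.* If $\rho\le1/(16K^2)$, record $\lfloor\lambda x_j/\delta\rfloor$ modulo $2K\lambda+1$. Otherwise record $\lfloor x_j/\sqrt\epsilon\rfloor$.

Note that $\rho\le2$. For a fixed $\lambda$, the three steps have $O(\lambda)$, $O(\epsilon^{-2}\lambda^{-2})$ and $O(\lambda)$ possible outputs. There are $O(\log(1/\epsilon))$ values of $\lambda$. The total number of labels is therefore at most

$$\epsilon^{-2m-(n-\gamma+\eta)/4-o(1)} .$$

It remains to show that the convex hull of the points with one label lies in $D_{O(\epsilon)}$.

First, the difference $\Delta$ of the $x$ parts of two such points satisfies

$$\rho\Delta_j^2\le\tfrac14|\Delta_B|^2+2\epsilon. \tag{9}$$

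In the second case of step 3 this is immediate. In the first case, either $|\Delta_j|\le\delta/\lambda$, which gives $\rho\Delta_j^2\le\epsilon$, or $|\Delta_j|\ge2K\delta$. In the latter event (7) gives $|\Delta_j|\le2K|\Delta_B|$, and (9) follows.

Take a random point with the given label. Put

$$a=\mathbb Ev_j,\qquad V=\operatorname{Var}x_j,\qquad V_B=\sum_{i\in B}\operatorname{Var}x_i,$$

and let $W^\pm$ be the sum of the variances of the coordinates of $y^\pm$. At the mean point, the expressions $v_j$, $v_B$ and $u$ take the values

$$\bar v_j=a+V,\qquad \bar v_B=\mathbb Ev_B+V_B,\qquad \bar u=\mathbb Eu+W^+-W^- .$$

Step 1 gives $a^2\le\mathbb Ev_j^2\le a^2+\epsilon/4$. It also gives $\rho^2/8\le a^2/2+\epsilon$, because either $\lambda=1$ or $a>\rho/2$. In the first case of step 2, it follows that

$$\tfrac32a^2\le\mathbb Eu\le2a^2+\epsilon,\qquad W^+\le\epsilon,\qquad W^-\le\tfrac12a^2+\epsilon .$$

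In the second case,

$$a^2-\mathbb Ev_B\le\mathbb Eu\le\tfrac32a^2+\epsilon,\qquad W^+\le\tfrac12a^2+\epsilon,\qquad W^-\le\epsilon .$$

Since $v_B\ge0$, both cases yield

$$a^2-\mathbb Ev_B-\epsilon\le\bar u\le2a^2+2\epsilon .$$

Consequently

$$\bar u-2\bar v_j^2\le2\epsilon,\qquad \bar v_j^2-\bar v_B-\bar u\le2aV+V^2-V_B+\epsilon .$$

Apply (8) and (9) to two independent copies of the random point. Since $a\le\rho$,

$$V^2\le\tfrac14\mathbb E\Delta_j^4\le\tfrac12V_B+O(\epsilon),\qquad 2aV\le\rho\,\mathbb E\Delta_j^2\le\tfrac12V_B+2\epsilon .$$

Both constraints in (5) thus hold at the mean point to tolerance $O(\epsilon)$. Letting $\eta\to0$ completes the proof. □

Call a function $e$ on the subsets of $\{1,\dots,k\}$ *almost entropic* if it is a limit of functions $I\mapsto H((\omega_i)_{i\in I})$. Here the $\omega_i$ are random variables taking finitely many values, and $H$ is Shannon entropy in bits. Yashfe [19] proved that no algorithm, given $k$ and an integer-valued $e$, decides whether $e$ is almost entropic.

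THEOREM 4. *No algorithm decides, given a system P1 described by rational polynomial inequalities of degree at most four and a rational number $\beta$, whether $b\le\beta$. This remains true for feasible systems that satisfy the error bound (6) and for which (1) is a limit.*

*Proof.* Let $e$ be given and put $E=e(\{1,\dots,k\})$. One may assume that $E\ge1$, $e(\emptyset)=0$ and $0\le e(I)\le E$ for all $I$, since otherwise the answer to Yashfe's problem is immediate. Lemma 7 in the appendix computes a list of rules with $\gamma\le E$, with equality exactly when $e$ is almost entropic. Form the system (5). By Theorem 3, $b\le4m+(n-E)/2$ if and only if $e$ is almost entropic. □

## 6. Examples

The systems of Theorem 2 come from a random construction, and their number of constraints is not controlled. The two families below are explicit instances of P2 with $X=[0,1]^n$.

### 6.1. BRANCHING ON A FRACTION OF THE DIGITS

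Fix integers $2\le k\le n$ and $p\ge2$, and put $K=8kp^{2k}$. For each set $I=\{i_0<\dots<i_{k-1}\}$ of indices, let

$$q_I(x)=K\sum_{l=1}^{k-1}\big(x_{i_l}-p^{-l}x_{i_0}\big)^2-x_{i_0}^2 .$$

Then

$$b^c=n-\ell(A)=n-k+1,\qquad \frac nk\le b\le n-\frac{n(k-1)\log p}{\log(5p^k)}. \tag{10}$$

The upper bound tends to $n/k$ as $p\to\infty$. With $n=3$, $k=2$ and $p=6$, three constraints already give $b<b^c$.

To verify the first part of (10), note that a $k$-dimensional subspace projects onto some $k$ coordinates $I$. It thus contains a vector with $x_I=(1,p^{-1},\dots,p^{1-k})$, where $q_I=-1$. On the other hand, $q_I(x)>0$ whenever $x_I$ is nonzero and has a zero entry. So coordinate subspaces of dimension $k-1$ are strictly admissible, and Lemma 3 applies.

For the upper bound on $b$, take $S(T,r)$ with $T=\{0,\dots,p^{k-1}-1\}^n$ and $r=1/(5p^k)$. A nonzero difference restricted to $I$ is a multiple of $a+e$. Here $a$ is a nonzero integer vector, $|a_l|<p^{k-1}$, and $|e_l|\le1/(4p)$.

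Some $l\ge1$ satisfies $|a_l-p^{-l}a_0|\ge1/p$. This is clear if $a_0=0$, and otherwise the least $l$ with $p^l\nmid a_0$ serves. Hence

$$q_I(a+e)\ge\frac{K}{4p^2}-|a+e|^2\ge|a+e|^2 .$$

The set is strictly admissible, and (3) and Lemma 3 give the bound. Informally, a piece fixes about every $k$th base-$p$ digit of each variable and leaves the other digits free.

For the lower bound, project a piece of gap at most $\epsilon$ onto the coordinates $I$. The projection meets each line parallel to $(1,p^{-1},\dots,p^{1-k})$ in a set of diameter $O(\sqrt\epsilon)$. It therefore has volume $O(\sqrt\epsilon)$. The Loomis–Whitney inequality for $k$-dimensional coordinate projections bounds the volume of the piece by $O(\epsilon^{n/(2k)})$.

### 6.2. SEPARABLE QUADRATIC CONSTRAINTS

Given rules with $j\notin B$ and a constant $K>0$, use the forms $K|x_B|^2-x_j^2$. Lemma 1 and part 1 of Lemma 6 give $b\ge n-\gamma$. The set in part 2 of Lemma 6 is strictly admissible once $K>4p^2$. Therefore

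$$\lim_{K\to\infty}b=n-\gamma .$$

For instance, consider the five forms $K(x_{j-1}^2+x_{j+1}^2)-x_j^2$, with indices modulo $5$. Their capacity is the asymptotic guessing number of the pentagon, which is $5/2$ [8]. So $b$ tends to $5/2$, although all five variables must be fixed to make the forms convex in the original coordinates.

## 7. Conclusions

For smooth inequalities with variable right hand sides, and after a generic quadratic shift, locally chosen linear reduced spaces give the best exponent among partitions into convex cells. Arbitrary convex relaxations obey the same formula with Hausdorff dimension, and they can lower the dimension from $n-1$ to almost $1$. The number of binary variables per bit of accuracy falls in the same proportion. For constraints of degree four, no procedure can decide whether the least achievable dimension is at most a given number.

Two questions remain open here. One is whether the comparison is already undecidable for quadratic instances of P2. The other is whether $b$ can be approximated to any prescribed accuracy. By Theorem 3, an algorithm for the latter task would also approximate the capacity of every list of rules.

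## Appendix

### A. Codes and entropy functions

LEMMA 7. *Let $e$ be an integer-valued function on the subsets of $\{1,\dots,k\}$. Suppose that $E=e(\{1,\dots,k\})\ge1$, $e(\emptyset)=0$ and $0\le e(I)\le E$ for all $I$. One can compute a list of rules whose capacity is at most $E$, and equals $E$ if and only if $e$ is almost entropic.*

*Proof.* For each subset $I$, introduce a block $U_I$ of $e(I)$ coordinates and a block $U'_I$ of $E-e(I)$ coordinates. Impose the following conditions, using one rule for each determined coordinate.

1. $U_I$ determines $U_{\{i\}}$ for each $i\in I$.
2. The blocks $U_{\{i\}}$ with $i\in I$ together determine $U_I$.
3. $U_I$ and $U'_I$ together determine all coordinates.

Condition 3 gives $\gamma\le E$.

Suppose $\gamma=E$. Take a uniformly random word from a code with $\log_p|T|\ge E-\eta$. Condition 3 and the block lengths give

$$e(I)-\eta\le H(U_I)/\log_2p\le e(I).$$

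By conditions 1 and 2, $H(U_I)$ is the joint entropy of the $U_{\{i\}}$ with $i\in I$. The almost entropic functions form a closed convex cone [20], so $e$ is almost entropic.

Conversely, suppose that a random vector has all its joint entropies within $\eta$ of $e$. Take $t$ independent copies, and put $p=2^t$. Let $\Omega$ be the set of outcomes $\omega$ whose marginals satisfy

$$p^{-e(I)-2\eta}\le\Pr(\omega_I)\le p^{-e(I)+2\eta}\quad\text{for all }I .$$

By the law of large numbers, $\Omega$ has probability at least $1/2$ for large $t$. Hence $|\Omega|\ge\frac12p^{E-2\eta}$. On $\Omega$, the marginal $\omega_I$ takes at most $p^{e(I)+2\eta}$ values. Each value is shared by at most $p^{E-e(I)+4\eta}$ outcomes.

Put $J=\lceil p^{4\eta}\rceil$. Give the values of $\omega_I$ distinct labels in $\{0,\dots,p-1\}^{e(I)}\times\{1,\dots,J\}$. Give the outcomes sharing one value of $\omega_I$ distinct labels in $\{0,\dots,p-1\}^{E-e(I)}\times\{1,\dots,J\}$.

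On some subset of $\Omega$ of size at least $|\Omega|J^{-2^{k+1}}$, the second components of all these labels are constant. On that subset, use the first components as $U_I$ and $U'_I$. Then $U_I$ and $\omega_I$ determine each other, and $(U_I,U'_I)$ determines $\omega$. The resulting words are distinct and satisfy conditions 1–3.

Letting $t\to\infty$ gives $\gamma\ge E-(2+2^{k+3})\eta$. Since $\eta$ is arbitrary, $\gamma=E$. □
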